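# LOWER BOUNDS FOR EVERY CHOICE OF THE « CLEFT-OVERSTEP » LENGTH IN SMOOTH CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Consider the problem

$$\text{minimize } J(u),\qquad u\in E^n,$$

where $J$ is convex, attains its minimum $J^*$, and has an $L$-Lipschitz gradient $J'$.

In the method of Nguyen Van Manh and Bui Minh Tri [1], every step passes the minimum point of its search line. They prove that, if $M(u^0)=\{u\mid J(u)\le J(u^0)\}$ has finite diameter $D$, the iterates form a minimizing sequence, with error $O(LD^2/k)$ for suitable parameters. The step may be chosen from a whole interval. Since step lengths alone can accelerate the gradient method to $O(k^{-1.27})$ [2], one may hope to improve these results by choosing the overstep well.

We prove two obstructions. They hold for the directions of [1] and for steepest descent, under **every** rule that reaches or passes the line minimum and stays in $M(u^0)$. The rule may be random or nonmonotone, and it may know $J$ completely.

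- In dimension 16 there is one function, with unbounded level sets, on which all these rules fail to minimize from an open set of starting points.
- For each $N$ there is one function, in dimension $O(\log N)$, on which all these rules have error at least $cLD^2/N$ after $N$ steps, again from an open set of starting points. The constant $c$ depends only on the restart parameter of [1].

Thus no choice of oversteps removes the boundedness assumption or improves the order of the dimension-free estimate.

The closest earlier bounds concern one step rule at a time, such as constant steps [3] or exact line search [4, 5]. The bounds for all predetermined schedules [6, 7] fit the function to the schedule. They cannot reach the order $1/N$, by [2], and they do not cover adaptive steps (see [8]). The oracle bound of order $1/N^2$ [9] does not apply to a rule that knows $J$.

Concerning convergence, Bolte and Pauwels [10] showed that exact line search can produce a minimizing sequence with no limit. Todd [11] showed that gradients tending to zero do not force a descent sequence to be minimizing. Steepest descent with Armijo backtracking needs no boundedness assumption [12]. We know of no earlier example that defeats all oversteps at once.

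## 1. DESCRIPTION OF THE ALGORITHMS

Fix $0<\varepsilon_1<1$ and write $g^k=J'(u^k)$. Starting with $S^0=-g^0$ and $\beta_0=0$, let

$$u^k=u^{k-1}+\alpha_kS^{k-1},\qquad S^k=-g^k+\beta_kS^{k-1},\qquad k=1,2,\dots\tag{1}$$

We call $\{u^k\}$ an *overstep sequence* if

$$\alpha_k>0,\qquad \langle g^k,S^{k-1}\rangle\ge0,\qquad J(u^k)\le J(u^0),\tag{2}$$

$$\beta_k=0\quad\text{whenever}\quad\|S^{k-1}\|\le\varepsilon_1\|g^k\|,\tag{3}$$

$$0\le\beta_k\le\frac{\|g^k\|^2+\langle g^k,S^{k-1}\rangle}{\|S^{k-1}\|^2}\quad\text{whenever}\quad\beta_{k-1}=0.\tag{4}$$

Its $k$-th *search ray* is $\{u^{k-1}+\alpha S^{k-1}\mid\alpha\ge0\}$.

The algorithm of [1] uses the restart test (3). Its coefficient is always either zero or

$$\beta_k=\frac{\|g^k\|^2+\langle g^k,S^{k-1}\rangle}{\|S^{k-1}\|^2+\langle g^k,S^{k-1}\rangle},$$

so (4) holds, whatever the other restart tests do. Its step condition requires a positive slope at $u^k$ and $J(u^k)\le J(u^{k-1}+\varepsilon S^{k-1})$. This implies (2), both for the small $\varepsilon$ in the proofs of [1] and for the value $\varepsilon=0$ in its experiments.

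Steepest descent is the case $\beta_k\equiv0$. The Fletcher–Reeves, Polak–Ribière, Hestenes–Stiefel and Dai–Yuan formulas also satisfy (4), so they are covered when combined with (2) and (3).

## 2. THE BASIC LEMMAS

Given a family $\{F_i\}$ of differentiable functions, we say that $F_i$ *dominates* at $u$ if

$$F_i(u)-F_l(u)\ge\|F_i'(u)-F_l'(u)\|^2\quad\text{for all }l.$$

**LEMMA 1.** *Let the $F_i$ be convex with $\frac12$-Lipschitz gradients, and suppose that one of them dominates at some point. Then there is a convex $J\ge\sup_iF_i$ with 1-Lipschitz gradient such that $J(u)=F_i(u)$ and $J'(u)=F_i'(u)$ whenever $F_i$ dominates at $u$.*

This is an application of the Lasry–Lions regularization [13], close to the extension theorem of [14]. Taking a maximum of simple functions is a standard device in lower bounds [9].

Let $W\ge1$ and $1\le K\le\infty$. A *$W$-scale of length $K$* consists of positive numbers $T_j,\theta_j$, $0\le j\le K+5$, such that, with $\rho_j=\theta_jT_j$ and $\gamma_j=1/(\theta_j^2T_j)$,

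$$T_j\le T_{j+1}\le2T_j,\qquad\theta_{j+1}\le\theta_j\le\frac1W,\qquad\rho_j\le\rho_{j+1},\qquad\sum_j\gamma_j^2\le\frac1W.\tag{5}$$

A *chain of period $q$* for this scale is a sequence of vectors $b_j$, $0\le j\le K+5$, with $b_i\perp b_j$ for $i\not\equiv j\pmod q$. We also require that the vectors $\nu_j=(b_{j+q}-b_j)/T_j$ satisfy, whenever they are defined,

$$\|b_j\|\le2T_j,\qquad1\le\|\nu_j\|\le11,\qquad\langle\nu_j,\nu_{j-q}\rangle\le-1,\tag{6}$$

$$\langle\nu_j,-b_j\rangle\ge W\rho_j,\qquad\langle\nu_j,b_i-b_j\rangle\ge W\theta_j\max(T_i,T_j)\quad(i\equiv j\ (\mathrm{mod}\ q),\ i\ne j).\tag{7}$$

Geometrically, each residue class crosses a convex set repeatedly along inner normals.

**LEMMA 2.** *There is $W=W(\varepsilon_1)$ with the following property. Suppose that four mutually orthogonal subspaces of $E^n$ contain chains of periods $2,2,3,1$ for one $W$-scale of length $K$. Then there are a nonempty open set $U$ and, for each $0\le\mu\le1/4$, a convex function $J$ with 1-Lipschitz gradient such that*

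$$J(0)=0,\qquad J(u)\ge\mu\|u\|^2,\qquad J<2\ \text{ on }U.$$

*Moreover, if $1\le j\le K$ and $\mu\le(10T_j)^{-2}$, then for every overstep sequence starting in $U$:*

*(a) on each of the first $3j-1$ search rays, $J$ is greater than $1$ and is unbounded above;*

*(b) $\|u^k\|\ge\rho_j$ for $3j-3\le k\le3j-1$.*

The unboundedness in (a) ensures that a step satisfying (2) exists on each of these rays.

**LEMMA 3.** *Let $W\ge1$, and let $K,m\ge1$ be integers. There is a $W$-scale of length $K$ with*

$$T_j^2\equiv 8^4W^5(K+6)^{1+8/m}$$

*for which $E^{2q(m+1)}$ contains a chain of period $q$, for $q=1,2,3$.*

**LEMMA 4.** *For every $W\ge1$ there is a $W$-scale of infinite length, with $\rho_j\to\infty$, for which $E^{2q}$ contains a chain of period $q$, for $q=1,2,3$.*

## 3. LIMITS OF CONVERGENCE AND OF THE RATE OF CONVERGENCE

**THEOREM 1.** *Let $0<\varepsilon_1<1$ and $n\ge16$. There is a nonempty open set $U\subset E^n$ for which the following hold.*

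*(i) There is a convex $J$ with 1-Lipschitz gradient and $J^*=J(0)=0$ such that every overstep sequence starting in $U$ satisfies*

$$J(u^k)>1\ \text{ for all }k,\qquad\|u^k\|\to\infty.$$

*(ii) For each $N$ there is a convex $J$ with 1-Lipschitz gradient, bounded level sets, unique minimum point $0$ and $J^*=0$, such that every overstep sequence starting in $U$ satisfies $J(u^k)>1$ for $k\le N$.*

By (i), the conclusions of Theorem 1 of [1] on minimization and on the existence of cluster points can fail without bounded level sets, for all step choices simultaneously. By (ii), no overstep rule has an error bound that tends to zero and depends only on $k,n,L$ and the initial distance to the solution. In particular, that distance cannot replace $D$.

**THEOREM 2.** *For each $0<\varepsilon_1<1$ there is $c>0$ with the following property. Let $L>0$, let $N,m\ge1$ be integers, and let $n\ge16(m+1)$. There are a convex $J$ on $E^n$, with $L$-Lipschitz gradient and a unique minimum point, and a nonempty open set $U$, such that every overstep sequence starting in $U$ satisfies*

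$$J(u)-J^*\ge\frac{c\,LD^2}{N^{1+8/m}},\qquad D=\operatorname{diam}M(u^0)<\infty,\tag{8}$$

*at every point $u$ of its first $N$ search rays. If $m\ge\log_2N$, the right side is at least $cLD^2/(256N)$.*

Together with Theorem 2 of [1], this shows that the best dimension-free guarantee over all overstep rules has exactly the order $LD^2/N$. In a fixed dimension $n\ge32$, the exponent can improve by at most $O(1/n)$.

## 4. PROOF OF THE LEMMAS AND THEOREMS

### 4.1 Proof of Lemma 1

Put $F=\sup_iF_i$ and

$$G(z)=\sup_h\big[F(z+h)-\tfrac12\|h\|^2\big],\qquad J(u)=\inf_z\big[G(z)+\tfrac12\|u-z\|^2\big].$$

Taking $h=u-z$ gives $J\ge F$. Suppose that $F_i$ dominates at $u$, and let $g=F_i'(u)$. For all $l$ and $h$,

$$F_l(u+h)\le F_l(u)+\langle F_l'(u),h\rangle+\tfrac14\|h\|^2\le F_i(u)+\langle g,h\rangle+\tfrac12\|h\|^2.$$

Hence $G(u-g)\le F_i(u)-\frac12\|g\|^2$, and so $J(u)=F_i(u)$.

The function $G$ is therefore proper, as well as convex and lower semicontinuous. Its Moreau envelope $J$ is convex with 1-Lipschitz gradient. Finally, $J-F_i$ has a minimum at $u$, so $J'(u)=g$. ∎

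### 4.2 The construction for Lemma 2

In §§4.2–4.4, $c$ and $C$ are positive absolute constants, and $X\asymp Y$ means $cY\le X\le CY$. We first fix a large number $A$, depending on $\varepsilon_1$, and then take $W$ large, depending on $A$. The symbol $o(\cdot)$ refers to $W\to\infty$ with $A$ fixed, uniformly in everything else.

Put $\kappa_j=\rho_j^{-2}$. By (5),

$$\gamma_j=\kappa_jT_j=o(1),\qquad\kappa_j\rho_j=\theta_j\gamma_j=o(\gamma_j),\qquad\kappa_j=o(\gamma_j^2),\qquad\rho_j\ge W.$$

Each of $T_j,\theta_j,\rho_j,\gamma_j$ changes by a factor of at most 2 between consecutive indices.

Mark the chains of periods $2,2,3,1$ by the superscripts $1,2,3,4$, and put

$$a_j=(b^1_j+b^1_{j+1})+(b^2_j+b^2_{j+1})+A^{-4}(b^3_j+b^3_{j+1}+b^3_{j+2})+A^{-1}b^4_j,$$

$$d_j=(a_{j+1}-a_j)/T_j=\nu^1_j+\nu^2_j+A^{-4}\nu^3_j+A^{-1}\nu^4_j.$$

Then $\|a_j\|\le7T_j$ and $\|d_j\|\asymp1$. Let $e_j,r_j,p_j$ be the unit vectors along $\nu^1_{j+1},\nu^2_{j+1},\nu^3_{j+1}$. The periods give the following relations.

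**(O)** The vectors $e_{j-1},r_{j-1},p_{j-1},e_j,r_j,p_j,p_{j+1}$ are orthonormal. The vector $d_j$ has nonnegative inner products with the first three and is orthogonal to the last four.

Define

$$f_j=A(e_j+r_j+p_j),\quad z_j=a_j+f_{j-1},\quad\delta_j=A^3\gamma_j^2,\quad\ell_1=\tfrac32,\quad\ell_{j+1}=\ell_j-3\delta_j.$$

By (5), all $\ell_j\ge5/4$.

Let $\psi_j$ be the $C^1$ function equal to $\kappa_j\zeta^2$ on $[-1,\rho_j]$ and affine on the two remaining half-lines. Thus $0\le\psi_j(\zeta)\le\kappa_j\zeta^2$. Let $H_j(w)=\frac12\kappa_j\|w\|^2$ for $\|w\|\le5\rho_j$, continued as a $C^1$ function affine in $\|w\|$. Both functions are convex, with Lipschitz constant at most $5\theta_j\gamma_j$.

For a given $j$, we attach to a point $u$ the quantities

$$x=u-z_j,\qquad w=x+f_{j-1}-f_j,\qquad s=\max(0,-\langle e_j,x\rangle),$$

$$\zeta_1=\langle e_j-A^{-2}d_j,x\rangle-A^2,\qquad\zeta_2=\langle p_j-A^{-2}d_j,x\rangle-A^2.$$

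The *pieces* are the function $\mu\|u\|^2$ and, for $1\le j\le K$,

$$\begin{aligned}
P_j(u)&=\ell_j-A\gamma_j\langle p_j,x\rangle+s^2/16,\\
R_j(u)&=\ell_j-\delta_j-A^{-1}\gamma_j\langle r_j,x\rangle+\psi_j(\zeta_1)+\psi_j(\zeta_2),\\
Q_j(u)&=\ell_j-2\delta_j-\gamma_j\langle d_j,x\rangle+H_j(w).
\end{aligned}$$

They are convex with $\frac12$-Lipschitz gradients. We call $s^2/16$ the *wall* of $P_j$. Apart from the wall, the pieces of index $j$ have gradients of norm at most $A\gamma_j$. We shall see that $\mu\|u\|^2$ dominates at $0$, and we take $J$ from Lemma 1.

The key identity is

$$Q_j'(u)=\kappa_j(u-z_{j+1})\qquad\text{for }\|w\|\le5\rho_j.\tag{9}$$

Wherever the earlier oversteps have placed $u$, a gradient step on $Q_j$ aims at the same point $z_{j+1}$. The wall of $P_{j+1}$ stops that step, and two shorter steps lead to $Q_{j+1}$. The piece $R_{j+1}$ has a small gradient, which forces a restart on arrival at $Q_{j+1}$.

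### 4.3 A criterion for domination

Fix $j$ with $\mu\le(10T_j)^{-2}$. We omit the index $j$ where possible. Let

$$V_j=\{v\mid\|v-d_{j-1}\|<5\theta_{j-1},\ \ 0<\langle p_j,v\rangle<1/T_{j-1}\}.$$

This open set is nonempty, since $p_j\perp d_{j-1}$. By (6), every $v\in V_j$ satisfies

$$\tfrac1{12}\le-\langle e,v\rangle\le C,\qquad-\langle r,v\rangle\asymp1,\qquad-\langle d,v\rangle\asymp A^{-2},\qquad-\langle p_{j+1},v\rangle\asymp A^{-4}.\tag{10}$$

For $v\in V_j$ and $0\le t\le48$, let $\Omega(t,v)$ be the set of points with

$$x=tv+y+\tau d,\qquad y\in\operatorname{span}(e,r,p),\qquad\tau\ge-1,\qquad\|x\|\le4\rho.$$

Put $\bar R=\ell-\delta-A^{-1}\gamma t\langle r,v\rangle$ and $\bar Q=\ell-2\delta-\gamma t\langle d,v\rangle$. By (10),

$$\bar Q-\delta\ge\ell_{j+1}+cA^{-2}\gamma t,\qquad\delta\le\bar R-\bar Q\le\delta+C\gamma/A.\tag{11}$$

**Criterion.** *At a point of $\Omega(t,v)$, one of $P,R,Q$ dominates if it exceeds the other two, and also the number $\bar Q-\delta$, by at least $\delta/2+s^2/32$.*

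To prove this, we estimate all the other pieces at $u\in\Omega(t,v)$.

*Distant pieces.* For an index $i$, let $\Theta=\theta_i\max(T_i,T_j)$. By (5), $\Theta\ge\max(\rho_i,\rho_j)$. Let $\xi$ be one of

$$e_i,\ r_i\quad(i\ne j-1,j),\qquad p_i\quad(|i-j|\ge2),\qquad d_i\quad(i\ne j).$$

Then (7) gives $\langle\xi,a_j-a_i\rangle\ge cA^{-4}W\Theta$. For $\xi=d_i$, the fourth chain supplies this amount and the other three contribute nonnegative terms. Since $\|u-a_j\|\le5\rho_j$ and $\|z_i-a_i\|\le2A$, we also have

$$\langle\xi,u-z_i\rangle\ge cA^{-4}W\Theta.$$

In particular, the wall of $P_i$ vanishes for $i\ne j-1,j$.

Call *distant* the pieces $P_i$ with $|i-j|\ge2$, $R_i$ with $i\ne j-1,j$, and $Q_i$ with $i\ne j$. Their terms $\psi_i$ and $H_i$ are at most $C\gamma_i\Theta$. As $\gamma_i\Theta\ge1/\theta_i\ge1$, each distant piece is at most

$$2-(cA^{-5}W-C)\gamma_i\Theta\le-1,$$

and its gradient is $o(1)$. Also $\|u\|\le10T_j$, so the piece $\mu\|u\|^2$ is at most $1$, with gradient $o(1)$.

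The same calculation applies at $u=0$ to all $P_i,R_i,Q_i$, using the first inequality of (7) and $\Theta=\rho_i$. Hence $\mu\|u\|^2$ dominates at $0$, for every $0\le\mu\le1/4$. This gives $J(0)=0$ and $J(u)\ge\mu\|u\|^2$.

*Neighbouring pieces.* There remain $P_{j-1}$, $R_{j-1}$ and $P_{j+1}$, when they exist. We have $z_j-z_{j-1}=T_{j-1}d_{j-1}+f_{j-1}-f_{j-2}$. By (O), the inner products of $u-z_{j-1}$ with $e_{j-1},r_{j-1},p_{j-1}$ are therefore at least $A-C$. Thus the wall of $P_{j-1}$ vanishes.

Both arguments of $\psi_{j-1}$ equal $-A^{-2}T_{j-1}(\|d_{j-1}\|^2+o(1))$. Since $\psi_{j-1}(\zeta)\le2\kappa_{j-1}|\zeta|$ for $\zeta\le0$, these two terms contribute at most $CA^{-2}\gamma$. Using $\delta=o(\gamma)$, we obtain

$$P_{j-1}(u),\ R_{j-1}(u)\le\ell_{j-1}-c\gamma\le\ell_{j+1}\le\bar Q-\delta.$$

By (O), $p_{j+1}\perp z_{j+1}-z_j$. So (10) and (11) give

$$P_{j+1}(u)=\ell_{j+1}-A\gamma_{j+1}t\langle p_{j+1},v\rangle\le\ell_{j+1}+CA^{-3}\gamma t\le\bar Q-\delta.$$

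*Gradients.* Among $P,R,Q$ and the neighbouring pieces, only $P$ can have a nonzero wall. Their squared gradient differences are therefore at most

$$CA^2\gamma^2+2(s/8)^2\le\delta/2+s^2/32.$$

Every other piece is at most $1\le\bar Q-\delta-1/4$. Its squared gradient difference from $P$, $R$ or $Q$ is at most $o(1)+s^2/32$. The criterion follows.

### 4.4 Proof of Lemma 2

Let $J(u^0)<2$. Call a segment of a search ray a *bracket* if one piece dominates on it, has negative slope at its first endpoint, and exceeds $2$ at its second endpoint. By convexity and (2), the next iterate and all minimum points of the ray lie in the interior of any bracket. Also, $J$ is unbounded above on that ray.

Call $z_j+tv$, with $v\in V_j$ and $0<t<48$, an *entry point of index $j$*.

**Step 1. Arrival.** Consider the points $z_j+tv$ with $v\in V_j$ and $0\le t\le48$. Here $s\ge t/12$, and

$$P=\ell+s^2/16-o(\gamma^2),\qquad\bar Q\le\max(R,Q)\le\ell-\delta+C\gamma s+o(\gamma^2).$$

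Since $C\gamma s\le s^2/32+8C^2\gamma^2$ and $\delta=A^3\gamma^2$, the criterion shows that $P$ dominates. At $t=0$ its slope is $-A\gamma\langle p,v\rangle<0$. At $t=48$ we have $s\ge4$, so $P>2$.

Thus a search ray passing through $z_j$ in the direction $v$ has a bracket, and the next iterate is an entry point. The gradient there has norm at least $A\gamma$.

We now define $U$ as the set of entry points of index 1 at which $P_1<2$. It is open, nonempty and independent of $\mu$.

**Step 2. From $P$ to $R$.** Suppose that the current iterate is an entry point $z_j+tv$, and that its coefficient $\beta$ is zero. Keep $t$ and $v$ fixed from now on. The direction is

$$S=A\gamma p+\tfrac18s_0e,\qquad s_0=-t\langle e,v\rangle>0,\qquad A\gamma\le\|S\|\le C.$$

On the ray $x=tv+\alpha S$, put $\sigma=\big((\zeta_1)_+^2+(\zeta_2)_+^2\big)^{1/2}$. At $\alpha=6A$ both $\zeta_i\le CA-A^2<0$, so $\sigma=0$ and $R$ has negative slope. Consider the segment from this point to the point where $\sigma=\rho$. On it,

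$$\langle e,x\rangle=s_0(\alpha/8-1)\ge0,\qquad\langle p,x\rangle\ge6A^2\gamma.\tag{12}$$

Hence $s=0$ and $P\le\ell-6\delta$.

The two coordinates in (12) equal $\zeta_i+A^2+O(1)$, and the rest of $x$ is $O(1)$. So $\|x\|,\|w\|\le\sigma+2A^2$, and the segment lies in $\Omega(t,v)$. Moreover,

$$R\ge\bar R+\kappa\sigma^2,\qquad\bar Q\le Q=\bar Q+\tfrac12\kappa\|w\|^2\le\bar Q+\kappa\sigma^2+4\kappa A^4.$$

By (11) and $\kappa=o(\gamma^2)$, the piece $R$ dominates. At $\sigma=\rho$ it exceeds $2$, so the segment is a bracket.

At the next iterate the slope is nonnegative, which forces $\max(\zeta_1,\zeta_2)\ge0$. At this iterate, therefore,

$$\sigma\le\rho,\qquad\tfrac12(\sigma+A^2)\le\|w\|\le\sigma+2A^2.\tag{13}$$

**Step 3. From $R$ to $Q$.** Let $u,x,w,\zeta_i,\sigma$ refer to the iterate just obtained. Its gradient is

$$g=-A^{-1}\gamma r+\chi_1(e-A^{-2}d)+\chi_2(p-A^{-2}d),\qquad\chi_i=2\kappa\max(\zeta_i,-1)=o(\gamma).$$

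Since $r\perp S$, condition (4) gives $\beta\ge0$ and

$$\|\beta S\|\le\frac{\|g\|^2+\langle g,S\rangle}{\|S\|}\le(A^{-3}+o(1))\gamma.$$

The new direction is $(\gamma/A)h$, where

$$h=r+\frac A\gamma(\beta S-\chi_1e-\chi_2p)+\frac{\chi_1+\chi_2}{A\gamma}\,d,\qquad h-r\perp r,\qquad\|h-r\|\le2A^{-2}.$$

For $0\le\lambda\le2\rho$, the points $u+\lambda h$ lie in $\Omega(t,v)$, because $\|x+\lambda h\|\le4\rho$ and their coefficient $\tau$ is at least $-8\theta/A$. For these points,

$$Q(u+\lambda h)=\bar Q+\tfrac12\kappa\big(\|w\|^2-2B\lambda+\|h\|^2\lambda^2\big),\qquad B=\frac{\chi_1+\chi_2}{A\kappa}\|d\|^2-\langle w,h\rangle.\tag{14}$$

The terms of $B$ satisfy

$$2\sigma-4\le\frac{\chi_1+\chi_2}\kappa\le3\sigma,\qquad\langle w,r\rangle=-A+O(1),\qquad|\langle w,h-r\rangle|\le2A^{-2}\sigma+4.$$

Consequently $B\asymp A+\sigma/A$. By (13), $B\le\|w\|$ and $B\le\rho/2$.

We claim that the segment $B/2\le\lambda\le2\rho$ is a bracket. By (14), $Q\ge\bar Q$ on it, the slope of $Q$ is negative at $B/2$, and $Q\ge\bar Q+1>2$ at $2\rho$. It remains to estimate $R$ and $P$.

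On this segment $\lambda\ge c(A+\sigma/A)$, so the arguments of $\psi$ have absolute value at most $\sigma+2A^2+C\lambda\le CA\lambda$. The two $\psi$-terms are thus at most $CA^2\kappa\rho\lambda=o(\gamma\lambda)$. By (11),

$$R(u+\lambda h)\le\bar Q+\delta+(C-\lambda/2)\gamma/A\le\bar Q+\delta-c\gamma\le\bar Q-\delta.$$

Next, $\beta\ge0$ and $(\zeta_1)_+\le\langle e,x\rangle$ give

$$\langle e,h\rangle\ge-A\chi_1/\gamma\ge-2A\langle e,x\rangle/T.$$

The same holds with $p$ in place of $e$. Each coordinate in (12) therefore loses at most the fraction $4A\theta\le1/2$ of its value along the segment. Hence the wall remains zero, and $P\le\ell-3\delta\le\bar Q-\delta$. By the criterion, $Q$ dominates, which proves the claim.

**Step 4. Departure.** Let $u$ and $w$ now refer to the iterate produced in Step 3. By (9), its gradient is $-\gamma v^+$, where

$$v^+=(z_{j+1}-u)/T=d-w/T.$$

This gradient has norm at least $c\gamma$, while the preceding direction has norm at most $2\gamma/A$. For large $A$, (3) forces a restart. The next ray therefore passes through $z_{j+1}$ in the direction $v^+$.

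We have $\|v^+-d\|<5\theta$. By (O) and (10), and because $t>0$,

$$\langle p_{j+1},v^+\rangle=-t\langle p_{j+1},v\rangle/T\in(0,1/T).$$

Thus $v^+\in V_{j+1}$. If $j<K$ and $\mu\le(10T_{j+1})^{-2}$, Step 1 shows that the next iterate is an entry point of index $j+1$. The gradient there has norm at least $A\gamma/2$, and the preceding direction has norm at most $C\gamma$. So (3) forces another restart, and Step 2 applies again.

By induction, the iterates $u^{3j-3},u^{3j-2},u^{3j-1}$ lie within $5\rho_j$ of $a_j$, and each of the first $3j-1$ rays has a bracket. On every bracket $J\ge\bar Q-\delta>1$. Since the bracket contains the minimum of its ray, (a) follows.

Finally, (6) and (7) give $\|a_j\|\ge\|b_j^1\|\ge W\rho_j/11$, which proves (b). ∎

### 4.5 Proof of Lemma 3

Let $\eta=\frac12(K+6)^{-1/m}$. By comparison of volumes, a maximal $\eta$-separated subset of the ball $\|y\|\le\frac12$ in $E^m$ has at least $K+6$ points. Lift them by $y\mapsto(y,\sqrt{1-\|y\|^2})$. We obtain unit vectors $\xi_0,\dots,\xi_{K+5}$ in $E^{m+1}$ with

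$$0\le\langle\xi_i,\xi_j\rangle\le1-\eta^2/2\qquad(i\ne j).$$

Take $\theta_j\equiv\theta=\eta^2/(2W)$ and $T_j\equiv T$, where $T^2=W(K+6)/\theta^4$. This is the stated value of $T$, and (5) holds.

Take $2q$ orthogonal copies of $E^{m+1}$, and let $b_j$ be $T\xi_j$ placed in the copy numbered $j\bmod 2q$. Then

$$\|\nu_j\|=\sqrt2,\qquad\langle\nu_j,\nu_{j-q}\rangle=-1-\langle\xi_{j+q},\xi_{j-q}\rangle\le-1,\qquad\langle\nu_j,-b_j\rangle=T.$$

The number $\langle\nu_j,b_i-b_j\rangle$ equals $T(1-\langle\xi_i,\xi_j\rangle)$ if $i\equiv j\pmod{2q}$, and $T(1+\langle\xi_i,\xi_{j+q}\rangle)$ if $i\equiv j+q\pmod{2q}$. For $i\ne j$, both are at least $T\eta^2/2=W\theta T$. This proves (6) and (7). ∎

### 4.6 Proof of Lemma 4

Take $T_j=2^jT_0$ and $\theta_j=T_j^{-1/3}$. Then $\rho_j=T_j^{2/3}$ and $\gamma_j=T_j^{-1/3}$, so (5) holds for large $T_0$. Put

$$\omega=\Big(\frac{2^q-1}{2^q+1}\Big)^{1/2},\qquad\varphi(y)=\omega y+y^{3/4}.$$

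Let $y_j=T_j$ for $0\le j<q$, and define $y_{j+q}>y_j$ by

$$y_{j+q}=y_j+\varphi'(y_j)\big(\varphi(y_j)+\varphi(y_{j+q})\big).$$

This equation has a unique such solution, because $\varphi$ is concave and $\omega\varphi'(y_j)<1$ for large $T_0$. It gives $y_{j+q}=2^qy_j(1+O(y_j^{-1/4}))$. The relative errors are summable, so $y_j/T_j\to1$ uniformly in $j$ as $T_0\to\infty$.

Use $q$ orthogonal planes, one for each residue class. In the plane of $j$, put $b_j=(\pm\varphi(y_j),y_j)$, with signs alternating along the class. Then

$$\nu_j=\frac{\varphi(y_j)+\varphi(y_{j+q})}{T_j}\,\big(\mp1,\varphi'(y_j)\big).$$

As $T_0\to\infty$ we have, uniformly in $j$,

$$\|b_j\|^2/T_j^2\to1+\omega^2,\qquad\|\nu_j\|^2\to2^{q+1}(2^q-1)\in[4,112],\qquad\langle\nu_j,\nu_{j-q}\rangle\to-2(2^q-1).$$

This proves (6).

Now let $b$ be the origin or another point of the same class. Let $y$ be its second coordinate and put $X=y/y_j$. Then $X\notin(\frac23,\frac32)$, and

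$$\big\langle(\mp1,\varphi'(y_j)),\,b-b_j\big\rangle\ge\varphi(y_j)-\varphi(y)+\varphi'(y_j)(y-y_j)=y_j^{3/4}\big(\tfrac14+\tfrac34X-X^{3/4}\big).$$

For such $X\ge0$, the last factor is at least $c\max(1,X)$, by strict concavity of $X^{3/4}$. Hence (7) holds with $cT_j^{-1/4}$ in place of $W\theta_j$. It suffices to take $cT_0^{1/12}\ge W$. ∎

### 4.7 Proof of Theorem 1

Take $W$ from Lemma 2. By Lemma 4, the four chains fit in dimension $2(2+2+3+1)=16$.

Lemma 2 with $\mu=0$ applies to every $j$, and $\rho_j\to\infty$. This proves (i). For (ii), take $\mu=(10T_N)^{-2}$ and $j=N$. The set $U$ is unchanged, and $J(u)\ge\mu\|u\|^2$ gives bounded level sets and uniqueness of the minimum point. ∎

### 4.8 Proof of Theorem 2

Multiplying $J$ by a positive constant does not change its overstep sequences, so we may assume $L=1$. Take $W$ from Lemma 2 and apply Lemma 3 with $K=N$. The four chains fit in dimension $16(m+1)$.

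Apply Lemma 2 with $\mu=(10T_N)^{-2}$ and $j=N$. On the first $N$ search rays we have $J-J^*>1$. Since $J(u^0)<2$ and $J(u)\ge\mu\|u\|^2$,

$$D^2\le8/\mu=800\cdot8^4W^5(N+6)^{1+8/m}\le800\cdot8^4\cdot7^9\,W^5N^{1+8/m}.$$

This proves (8), with $c$ depending only on $\varepsilon_1$. If $m\ge\log_2N$, then $N^{8/m}\le256$. ∎

## 5. SCOPE OF THE EXAMPLES

The failure in Theorem 1 is caused by the step condition (2). On the same function, the gradient method with constant step $1$ satisfies the classical estimate $J(u^k)\le\|u^0\|^2/(2k)$. Likewise, by Theorem 2, any step rule that gives steepest descent a dimension-free guarantee of smaller order than $LD^2/N$ must sometimes stop short of the line minimum or leave $M(u^0)$.

Our functions are not strongly convex, and we make no claim about the linear estimates in [1]. The dimension 16 and the exponent $8/m$ are not claimed to be optimal. The constants are large, and no numerical experiments were made.
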